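\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{Robust Sparse Estimation from Almost Linearly Many Samples\\ at Almost Every Contamination Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-time estimators of an $s$-sparse functional of $P$ in Huber's model $(1-\epsilon)P+\epsilon Q$ use about $s^2\log d$ samples. Without the time constraint $s\log d$ suffice, and there is strong evidence that the gap is real in the worst case. We fix $P$ and $Q$ arbitrarily and ask for how many values of $\epsilon$ the gap occurs. The answer is a vanishing fraction. We give a polynomial-time algorithm that, from $n$ samples, is accurate outside a set of contamination levels of measure $n^{o(1)}\sqrt{s\log d/n}$. Thus $(s\log d)^{1+o(1)}$ samples suffice at almost every level, even when $Q$ is chosen with full knowledge of $P$. The result covers sparse linear, generalized linear and logistic models. It also covers sparse Gaussian means, with minimax optimal error when their norm is bounded. A statistical query lower bound matches the size of the exceptional set up to lower-order factors. The main tool is a convex filter whose weights barely move when any $s$ columns of the data are rewritten.
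\end{abstract}

\section{Introduction}

In Huber's contamination model \cite{huber}, observations are drawn from
\begin{equation}\label{eq:model}
P_\epsilon=(1-\epsilon)P+\epsilon Q,
\end{equation}
where $P$ is the distribution of interest and $Q$ is arbitrary. After the first efficient robust estimators in high dimension \cite{dkklms,lrv}, Du, Balakrishnan and Singh \cite{dbs} and Li \cite{li} showed how to exploit sparsity. The framework of \cite{dbs} treats $s$-sparse functionals $\theta=\E_Pg\in\R^d$, including means and the coefficients of generalized linear models. Its error does not grow with $s$ or $d$. Its sample size is of order $s^2\log d$, a factor $s$ above the statistical limit.

This factor is now a standard example of a computational gap. It is supported by a statistical query lower bound \cite{dks} and by reductions from variants of planted clique \cite{bb}. Later work improved the running time \cite{dkkps,pensia,ip} and attained the optimal error $O(\epsilon)$ \cite{dkkpp}, always with at least $s^2$ samples. The results we know of with nearly linear sample size restrict the problem. They require $\epsilon\lesssim s^{-1/2}$ \cite{ccm}, or corrupt only the responses \cite{dt}, or assume that every nonzero coordinate is at least of order $\sqrt\epsilon$ \cite{ma}. The last assumption allows a unit vector only $O(1/\epsilon)$ nonzero entries.

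The model \eqref{eq:model} has three ingredients, and the hard instances tune them jointly so that the outliers cancel the mean of the inliers. We ask whether this tuning is necessary.
\begin{quote}
\emph{Can a single pair $(P,Q)$ be hard for a whole range of contamination levels?}
\end{quote}
The question describes an adversary who knows the parameter and designs the outliers, but does not control exactly what share of the data they will form.

The raw mean is affine in $\epsilon$, so it can cancel at only one level. This does not answer the question. Some of the outliers can make all $d$ coordinates look nonzero, and the data must then be filtered before any signal is visible. The filter depends on the data, and therefore on $\epsilon$. The outliers that survive it might cancel the signal at every level.

We construct a filter for which this cannot happen. Our first contribution is a deterministic theorem: the filter acts on the outliers in nearly the same way whatever the inliers contain on the support of $\theta$. Our second contribution deduces that, for every $(P,Q)$ in the models below, all but an $n^{o(1)}\sqrt{s\log d/n}$ fraction of contamination levels are easy. To our knowledge, no subquadratic guarantee was known at a constant contamination level with arbitrary outlier distribution and no minimum signal strength. Finally, by adapting the construction of \cite{dks}, we show that statistical query algorithms must fail on a set of essentially this size.

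The idea that generic parameters prevent cancellation is familiar from learning juntas and decision trees under product distributions \cite{mos,kst}, in the spirit of smoothed analysis \cite{st}. Here only one scalar is generic, and neither $P$ nor $Q$ is perturbed. Our filter descends from the spectral filters of \cite{dkklms}. It uses the convexity of the operator norm under exponential scalings \cite{so} and the stability of strongly convex minimizers \cite{be}. As in \cite{ma}, we first select coordinates and then apply a dense robust estimator.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} presents the algorithm and the main lemmas. The proofs are in the Appendices.

\section{Background and Problem Setup}\label{sec:setup}

\subsection{Robust estimation at a typical level}

Let $g$ map an observation to $\R^d$, and suppose that $\theta=\E_Pg$ is supported on an unknown set $S$ with $|S|\le s$. We assume that under $P$,
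\begin{equation}\label{eq:ass}
g_{S^c}\sim N(0,I)\text{ is independent of }g_S,\qquad
\E e^{\langle v,g-\theta\rangle}\le e^{C_0\|v\|^2}\quad\text{for all }v.
\end{equation}
The distribution $Q$ may depend on $P$, on $n$ and on the algorithm. It stays fixed as $\epsilon$ ranges over $[0,\be]$. We write $\PP_\epsilon$ for probability under i.i.d.\ sampling from $P_\epsilon$, including the randomness of the algorithm, and we bound
\[
\overline\PP(\text{failure})=\frac1{\be}\int_0^{\be}\PP_\epsilon(\text{failure})\,d\epsilon .
\]
If this is at most $\alpha$, then the failure probability is at most $\sqrt\alpha$ at all but a $\sqrt\alpha$ fraction of levels.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|w\|_n^2=\frac1n\sum_iw_i^2$. In a matrix product, $e^{-p}$ denotes the diagonal matrix with entries $e^{-p_i}$. Constants $c,C$ depend only on $C_0$ unless stated otherwise. We assume that $d\ge3$ and that $n$ exceeds a large constant.

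\subsection{Illustrative examples}

\noindent{\bf Sparse Gaussian Mean Estimation: } Here $P=N(\mu,I)$ with $\|\mu\|_0\le s$. We take $g(x)=x$, and \eqref{eq:ass} is immediate.

\medskip
\noindent{\bf Linear and Generalized Linear Models: } Here $x\sim N(0,I)$, and $y$ depends on $x$ only through $z=\langle x,\beta\rangle$. The vector $\beta$ is $s$-sparse. We absorb its norm into the link, so that $\|\beta\|=1$. Both $x$ and $y$ may be contaminated. Let $\tau$ be a known function with values $\pm1$ such that $\kappa=\E[\tau(y)z]>0$, and take
\[
g(x,y)=\tau(y)x,\qquad \theta=\kappa\beta .
\]
Condition \eqref{eq:ass} holds because $x_{S^c}$ is symmetric and independent of $(x_S,y)$, and $|\langle v,g\rangle|=|\langle v,x\rangle|$. For linear regression, $\tau=\mathrm{sign}$ works. The generalized linear models of \cite{dbs} have $\E[yz]\ne0$. Since $\E[yz]=\int\E[z\,1\{y>t\}]\,dt$, some function $\pm\mathrm{sign}(y-t)$ works for each of them.

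\medskip
\noindent{\bf Logistic-type Models: } When $y\in\{0,1\}$ and $\E[yz]\ne0$, the same construction applies with $\tau(y)=\pm(2y-1)$.

\section{Main Results}\label{sec:main}

\subsection{Main deterministic result}

Our screening procedure, Algorithm~\ref{alg:screen}, takes a matrix $X\in[-n,n]^{n\times d}$ with rows $x_i$. Its parameters are
\begin{equation}\label{eq:par}
k=\frac n{\log d},\qquad h=\sqrt{\log n\,\log\log n},\qquad T=10\log n,\qquad a=\frac{T^2e^h}{\sqrt k}.
\end{equation}
It is run only when $a\le1$. In that case $\log d\le n$ and $a\ge n^{-1/2}$.

The procedure has rounds $r=0,\dots,R$, with $R\le1+12(\log n)/h$. Round $r$ computes row weights $w^r(X)\in[0,1]^n$ and discards a set $A_r(X)$ of columns. The output $J(X)$ is the set of columns never discarded. Put
\begin{equation}\label{eq:eta}
\eta=200\,T(8h)^Ra\sqrt s\ \le\ e^{Ch}\sqrt{s\log d/n}.
\end{equation}

\begin{thm}\label{thm:det}
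Let $S\subseteq[d]$ with $|S|\le s\le n$, and partition the rows into $\G$ and $\B$ with $|\B|\le n/100$. Fix the submatrix $X^\circ$ of columns outside $S$. Suppose that its rows in $\G$ form a matrix $Z$ satisfying, for a universal constant $C_1$,
\begin{align}
\|n^{-1}Z^\top\one\|_\infty&\le a/2,\label{eq:c1}\\
\op{ZD}^2&\le C_1\big(n+\mathrm{tr}(D^2)\log d\big)\quad\text{for all diagonal }0\preceq D\preceq I.\label{eq:c2}
\end{align}
Then there are vectors $w^{\circ,r}\in[0,1]^n$, determined by $X^\circ$ alone and each with average at least $1/2$ on $\G$, such that the following hold for every round $r$ and all matrices $X,X'\in[-n,n]^{n\times d}$ that extend $X^\circ$.
\begin{enumerate}
\item[(a)] $|J(X)|\le k$, and $|\frac1n\sum_iw_i^r(X)x_{ij}|\le15a$ for every $j\in A_r(X)$.
\item[(b)] $\|w^r(X)-w^{\circ,r}\|_n\le\eta$.
\item[(c)] If $X$ and $X'$ have the same rows in $\B$, and $A=S\cap A_r(X)\cap A_r(X')$, then
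\[
\Big\|\frac1n\sum_{i\in\G}w^r_i(X)\,x_{i,A}-\frac1n\sum_{i\in\G}w^r_i(X')\,x'_{i,A}\Big\|\le\eta .
\]
\end{enumerate}
\end{thm}

Part (c) is the key property. If one set of outliers hides the same coordinates in two data sets in the same round, then the inliers of the two data sets contribute almost the same amount to those coordinates. Note that the hypotheses do not require entrywise accuracy of order $1/s$. That requirement is the source of the $s^2$ in \cite{dbs}.

\subsection{Screening at almost every contamination level}

\begin{thm}[Main Theorem]\label{thm:main}
Algorithm~\ref{alg:main} takes $n$ observations, runs in time polynomial in $(n,d)$, and returns a set $J$ of at most $n/\log d$ coordinates. For every $P$ satisfying \eqref{eq:ass}, every $Q$, every $\be\le1/200$ and every $\delta\in(0,1]$,
\[
\overline\PP\Big(\|\theta_{J^c}\|>\delta(1+\|\theta\|)\Big)\ \le\ \frac{e^{C\sqrt{\log n\log\log n}}}{\delta^3}\sqrt{\frac{s\log d}n}.
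\]
\end{thm}

The algorithm is not given $s$, $\delta$, $\epsilon$ or $\be$. Since $J$ has fewer elements than there are samples, what remains is a dense problem with no computational gap.

\subsection{Consequences for the examples}

In the next two statements $\be$ is fixed, known and below a small universal constant. The constant $C$ is universal. The $o(1)$ terms tend to zero as $n\to\infty$ and depend only on $n$ and $\be$.

\begin{cor}[Sparse Gaussian Mean]\label{cor:mean}
There is a polynomial-time estimator based on $n$ samples such that, for every $s$-sparse $\mu$, every $Q$ and every $\delta\in(0,1]$,
\[
\overline\PP\Big(\|\widehat\mu-\mu\|>C\be+\delta(1+\|\mu\|)\Big)\le n^{o(1)}\delta^{-3}\sqrt{s\log d/n}.
\]
\end{cor}

Take $\|\mu\|=O(1)$ and $\delta=\be$. Then $(s\log d)^{1+o(1)}$ samples give error $O(\be)$ at a $1-o(1)$ fraction of levels. This is the minimax error for contamination at most $\be$ \cite{cgr}. The exponent of $s$ is optimal, since order $s\log(d/s)$ samples are needed even when $Q=P$.

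\begin{cor}[Sparse Linear, Generalized Linear and Logistic-type Models]\label{cor:glm}
There is a polynomial-time estimator based on $n$ samples such that, for every $s$-sparse unit vector $\beta$ and every $Q$,
\[
\overline\PP\Big(\|\widehat\beta-\beta\|>C\kappa^{-1}\be\sqrt{\log(1/\be)}\Big)\le n^{o(1)}\sqrt{s\log d/n}.
\]
\end{cor}

We close this section with evidence that the exceptional set cannot be much smaller. A statistical query algorithm sees the data only through the oracle $\mathrm{VSTAT}(n)$ \cite{fgrvx}. Given a function with values in $[0,1]$ and expectation $\pi$, this oracle returns any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

\begin{thm}[Size of the Exceptional Set]\label{thm:sq}
For each $\be\in(0,1/200]$ there is $c>0$ with the following property. Let $s\ge10$, $d\ge s^3$, $q\ge2$ and $s\le n\le cs^2/\log^2q$. Consider any algorithm for the Gaussian mean that is told $\epsilon$ and makes at most $q$ queries to $\mathrm{VSTAT}(n)$. There are an $s$-sparse unit vector $\mu$, a distribution $Q$, and a set of levels in $[0,\be]$ of measure at least $c\sqrt{s/(n\log q)}$, at each of which a valid oracle forces $\|\widehat\mu-\mu\|>1/4$ with probability at least $1/2$.
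\end{thm}

Suppose that $d\ge s^3$ and $q$ are polynomial in $s$, and that $n=s^{\gamma}$ with $1<\gamma<2$. Then Corollary~\ref{cor:mean} and Theorem~\ref{thm:sq} both give an exceptional set of measure $s^{-(\gamma-1)/2+o(1)}$.

\section{Unified Algorithm and Technical Insights}\label{sec:alg}

Write $m(w)=\frac1nX^\top w$ for the weighted column means, and let $\phi(x)=\min\{1,(2-|x|)_+\}$. In addition to \eqref{eq:par}, set
\[
N_r=n^{12}e^{-(r-1)h},\qquad k_r=\frac{N_re^{-2h}}{T^2},\qquad \Gamma_r=a^2k_r=\frac{T^2N_r}k .
\]
Let $R$ be the largest $r$ with $N_r>k$. For $1\le r\le R$ we have $k_r\ge\Gamma_r\ge1$.

\begin{algorithm}[h]
\caption{Support Screening under Contamination}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ observations. If $a>1$, return $J=\emptyset$.
\STATE Draw an integer $\nu$ uniformly from $[n/2,n]$.
\STATE Form $X$ from the values of $g$ on the first $\nu$ observations and $n-\nu$ fresh $N(0,I)$ rows.
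\STATE Clip the entries of $X$ to $[-n,n]$.
\STATE \textbf{Output:} the set $J(X)$ computed by Algorithm~\ref{alg:screen}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Screening with a Column-Stable Filter}\label{alg:screen}
\begin{algorithmic}[1]
\STATE \textbf{Round $0$:} Let $w^0\in[0,1]^n$ minimize
\begin{equation}\label{eq:p0}
\|w-\one\|_n^2+n^{-10}\textstyle\sum_j(|m_j(w)|-a/2)_+^2 .
\end{equation}
\STATE Set $\ell_j=\phi(m_j(w^0)/a)\log d$ for every $j$.
\FOR{$r=1,\dots,R$}
\STATE Let $(p,u)\in\R^n\times\R^d$ solve
\begin{equation}\label{eq:pr}
\min\ \|p\|_n^2+\|u\|^2/k_r\quad\text{subject to}\quad\op{e^{-p}Xe^{-\ell-u}}^2\le n\Gamma_r .
\end{equation}
\STATE Set $w_i^r=e^{-p_i}$ for every $i$.
\STATE Update $\ell_j\leftarrow\ell_j+h\,\phi(u_j)\,\phi\big(e^{-\ell_j-u_j}m_j(w^r)/a\big)$ for every $j$.
\ENDFOR
\STATE \textbf{Output:} $J=\{j:\ell_j=0\}$.
\end{algorithmic}
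\end{algorithm}

The set $A_r$ consists of the columns whose $\ell_j$ first becomes positive in round $r$.\footnote{We describe exact minimizers. Both objectives are strongly convex, and a top singular pair gives a separation oracle for \eqref{eq:pr}. A feasible point within $(nd)^{-C}$ of the minimizer can therefore be found in polynomial time. The inequalities in Appendix~\ref{app:det} have room for errors of this size.}

\paragraph{Padding: } Condition on the outliers. Because $\nu$ and $\epsilon$ both vary, the number of inliers is still spread over a range of order $n$. Increasing it replaces artificial rows by inliers. By \eqref{eq:ass}, the two kinds of row have the same law outside $S$. So a change in the contamination level becomes a change in only $s$ columns of $X$.

\paragraph{A filter that may discount columns: } An ordinary spectral filter can respond to a large singular value only by downweighting rows, so a few columns can dictate its weights. Program \eqref{eq:pr} may scale down columns instead. On the logarithmic scale it is a Euclidean projection onto a convex set, and neutralizing any $s$ columns costs only about $sT^2/k_r$. Those columns can therefore move the row weights by only about $T\sqrt{s/k_r}$. The constraint converts this into a change of $T\sqrt{\Gamma_rs/k_r}=Ta\sqrt s$ in the scaled means. The filter gives no control over a heavily discounted column, so we keep such columns as candidates. There are few of them.

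\paragraph{Gradual screening: } With $N$ candidate columns, sampling noise alone has squared operator norm about $N$, so the filter cannot be very strict. It is strict enough to shrink the candidate set by a factor $e^h$, which permits a stricter filter in the next round. Candidates are removed through the continuous variables $\ell_j$, so each round amplifies perturbations by a factor of only $O(h)$. The value of $h$ balances $e^h$ against $h^R$. Round $0$ ensures that $R$ does not grow with $d$.

\subsection{Analysis of the main algorithm}

The first lemma shows that the algorithm is well defined and makes progress on every input.

\begin{lem}\label{lem:size}
The feasible set of \eqref{eq:pr} is closed and convex. The minimizer has $p,u\ge0$ and value at most $T^2$. For $1\le r\le R+1$, we have $\sum_je^{-2\ell_j}\le N_r$ after round $r-1$. In particular $|J|\le k$.
\end{lem}

The second converts closeness of weights into closeness of means.

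\begin{lem}\label{lem:rew}
Let $Y$ have $n$ rows, and suppose that $\op{e^{-p}Y}$ and $\op{e^{-p'}Y}$ are at most $L\sqrt n$. Then $\|\frac1n\sum_i(e^{-p_i}-e^{-p_i'})Y_i\|\le2L\|p-p'\|_n$.
\end{lem}

The \emph{reference run} is Algorithm~\ref{alg:screen} applied to $X^\circ$ with unchanged parameters. We mark its variables with $\circ$. It is used only in the analysis, and it supplies the vectors $w^{\circ,r}$ of Theorem~\ref{thm:det}.

\begin{lem}[Column stability]\label{lem:stab}
Let $|S|\le s\le n$ and let $X$ extend $X^\circ$. Then $\|w^0-w^{\circ,0}\|_n\le2n^{-7}$, and in every round $r\ge1$,
\[
\|p-p^\circ\|_n\le3T(8h)^Ra\sqrt{s/\Gamma_r}.
\]
\end{lem}

Stability would be useless if the filter deleted every row. The last lemma rules this out.

\begin{lem}\label{lem:mass}
Under the hypotheses of Theorem~\ref{thm:det}, $\frac1n\sum_{i\in\G}(1-w_i^{\circ,r})\le1/10$ for every $r$.
\end{lem}

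These lemmas give Theorem~\ref{thm:det}. Together with padding, it shows that in any one round, well-separated numbers of inliers lose nearly disjoint parts of $\theta$. Only a few disjoint parts can be large, and Theorem~\ref{thm:main} follows by counting.

\section{Conclusion and Future Directions}

For the models considered here, the quadratic barrier in robust sparse estimation requires the contamination level to be matched to the outliers with precision about $\sqrt{s/n}$. At the remaining levels, almost linearly many samples suffice in polynomial time.

Several questions remain open. Our bound for the mean contains the term $\delta\|\mu\|$, and we do not know whether error $O(\be)$ is attainable at this sample size uniformly over means of unbounded norm. We have not optimized the factor $n^{o(1)}$ or the polynomial dependence on $1/\be$. Finally, the sparse covariance functional of \cite{dbs} does not satisfy \eqref{eq:ass} and is not covered.

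\begin{thebibliography}{99}\small
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{bb} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{cgr} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 2018.
\bibitem{ccm} Y. Chen, C. Caramanis and S. Mannor. Robust sparse regression under adversarial corruption. \emph{ICML}, 2013.
\bibitem{dt} A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}, 2019.
\bibitem{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{dkkpp} I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia and T. Pittas. Robust sparse estimation for Gaussians with optimal error under Huber contamination. arXiv:2403.10416.
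\bibitem{dkpp} I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547.
\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{dkkps} I. Diakonikolas, S. Karmalkar, D. Kane, E. Price and A. Stewart. Outlier-robust high-dimensional sparse estimation via iterative filtering. arXiv:1911.08085.
\bibitem{dbs} S. Du, S. Balakrishnan and A. Singh. Computationally efficient robust estimation of sparse functionals. arXiv:1702.07709.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem{huber} P. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.
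\bibitem{ip} G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
\bibitem{kst} A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.
\bibitem{lrv} K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem{li} J. Li. Robust sparse estimation tasks in high dimensions. arXiv:1702.05860.
\bibitem{ma} J. Ma, R. Chen, Y. He, S. Fattahi and W. Hu. Sparse mean estimation in adversarial settings via incremental learning. arXiv:2305.15276.
\bibitem{mos} E. Mossel, R. O'Donnell and R. Servedio. Learning juntas. \emph{STOC}, 2003.
\bibitem{pensia} A. Pensia. A sub-quadratic time algorithm for robust sparse mean estimation. arXiv:2403.04726.
\bibitem{so} R. Sezginer and M. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. \emph{IEEE Trans. Automat. Control}, 1990.
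\bibitem{st} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 2004.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs of the Deterministic Results}\label{app:det}

We use two elementary facts. Multiplying rows or columns by numbers in $[0,1]$ cannot increase the operator norm. If a matrix is split into two blocks of rows, or two blocks of columns, its squared operator norm is at most the sum of those of the blocks.

\subsection{Proof of Lemma~\ref{lem:size}}

Let $M=e^{-p}Xe^{-v}$ and $M'=e^{-p'}Xe^{-v'}$, and let $\bar M$ be the matrix at the midpoint of $(p,v)$ and $(p',v')$. Conjugating $\bar M\bar M^\top$ by $e^{-(p-p')/2}$ gives $MM'^\top$. Comparing spectral radii, $\op{\bar M}^2\le\op M\op{M'}$. The feasible set is thus closed and midpoint convex, hence convex. Taking positive parts preserves feasibility and does not increase the objective, so the minimizer is nonnegative.

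We prove the other claims by induction. In round $0$, the point $w=0$ has value $1$. Hence at most $4n^{10}/a^2\le4n^{11}$ columns have $|m_j(w^0)|>a$. All other columns receive $\ell_j=\log d$. This gives $\sum_je^{-2\ell_j}\le4n^{11}+1\le N_1$.

Suppose that $\sum_je^{-2\ell_j}\le N_r$ at the start of round $r$. The point $p=T\one$, $u=0$ gives a matrix with squared Frobenius norm at most $e^{-2T}n^3N_r\le1$. It is feasible, so the optimal value is at most $T^2$. Consequently at most $T^2k_r$ columns have $u_j>1$.

Let $M=e^{-p}Xe^{-\ell-u}$ at the optimum. The vector $e^{-\ell-u}m(w^r)=\frac1nM^\top\one$ has squared norm at most $\Gamma_r$. So at most $\Gamma_r/a^2=k_r$ of its entries exceed $a$ in magnitude. For every column outside these two sets, $\ell_j$ increases by exactly $h$. After the update,
\[
\sum_je^{-2\ell_j}\le N_re^{-2h}+T^2k_r+k_r\le3N_re^{-2h}\le N_{r+1}.
\]
Finally, $|J|\le N_{R+1}\le k$. The same proof applies to the reference run. \qed

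\subsection{Proof of Lemma~\ref{lem:rew}}

Put $\alpha_i=(1-e^{p_i-p_i'})_+$ and $\alpha_i'=(1-e^{p_i'-p_i})_+$. Both lie in $[0,|p_i-p_i'|]$, and $e^{-p_i}-e^{-p_i'}=e^{-p_i}\alpha_i-e^{-p_i'}\alpha_i'$. The vector to be bounded equals $\frac1n(e^{-p}Y)^\top\alpha-\frac1n(e^{-p'}Y)^\top\alpha'$. Each term has norm at most $L\|p-p'\|_n$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $\Delta_r=\|\ell_{S^c}-\ell^\circ\|$ at the start of round $r$, and put $E_r=\Delta_r+2T\sqrt s$.

\paragraph{Round $0$.} Let $\sigma(x)=\mathrm{sign}(x)(|x|-a/2)_+$. The function $\sigma^2$ is convex and has the $2$-Lipschitz derivative $2\sigma$. Therefore
\[
\sigma(x)^2\ge\sigma(x')^2+2\sigma(x')(x-x')+(\sigma(x)-\sigma(x'))^2 .
\]
Write the objective \eqref{eq:p0} as $F^\circ+H$, where $H$ collects the terms with $j\in S$. Abbreviate $w=w^0$ and $w^\circ=w^{\circ,0}$. The displayed inequality and first-order optimality of $w^\circ$ for $F^\circ$ give
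\[
\|w-w^\circ\|_n^2+n^{-10}\sum_{j\notin S}\big(\sigma(m_j(w))-\sigma(m_j(w^\circ))\big)^2\le F^\circ(w)-F^\circ(w^\circ).
\]
By optimality of $w$, the right side is at most $H(w^\circ)-H(w)$. On $[0,1]^n$, each $m_j$ is bounded by $n$ and is $n$-Lipschitz for $\|\cdot\|_n$. Hence $H$ is Lipschitz with constant $2sn^{-8}\le2n^{-7}$. It follows that $\|w-w^\circ\|_n\le2n^{-7}$, and that the sum over $j\notin S$ is at most $4n^{-4}$. Since $\phi(x/a)=\phi(\frac12+|\sigma(x)|/a)$,
\[
\Delta_1\le2n^{-2}(\log d)/a\le1,\qquad E_1\le3T\sqrt s .
\]

\paragraph{Deleting the columns in $S$.} Fix $r\ge1$ and use the Euclidean norm $\|(p,u)\|_*^2=\|p\|_n^2+\|u\|^2/k_r$. Let $(p,u)$ solve \eqref{eq:pr} for $(X,\ell)$, and let $\hat z=(\hat p,\hat u)$ solve it for $(X^\circ,\ell_{S^c})$. The point $z=(p,u_{S^c})$ is feasible for the second problem. Since $\hat z$ is the point of least norm in a convex set containing $z$, we have $\|\hat z\|_*\le T$ and
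\[
\|z-\hat z\|_*^2\le\|z\|_*^2-\|\hat z\|_*^2\le\|(p,u)\|_*^2-\|\hat z\|_*^2 .
\]
To bound the right side, extend $\hat u$ by the value $T$ on $S$, and add $1/k_r$ to every entry of $\hat p$. Since $sn^2e^{-2T}\le a^2=\Gamma_r/k_r$, the resulting scaling of $X$ has squared operator norm at most
\[
e^{-2/k_r}\big(n\Gamma_r+sn^3e^{-2T}\big)\le e^{-2/k_r}(1+1/k_r)\,n\Gamma_r\le n\Gamma_r .
\]
The extension is therefore feasible for the first problem. Its value exceeds $\|\hat z\|_*^2$ by at most $2T/k_r+1/k_r^2+sT^2/k_r\le4sT^2/k_r$. Thus $\|z-\hat z\|_*\le2T\sqrt{s/k_r}$.

\paragraph{Changing $\ell$.} Let $\Pi$ be the projection, in the norm $\|\cdot\|_*$, onto the convex set $\{(p,v):\op{e^{-p}X^\circ e^{-v}}^2\le n\Gamma_r\}$. Then
\[
\hat z=(\Pi-\mathrm{Id})(0,\ell_{S^c}),\qquad(p^\circ,u^\circ)=(\Pi-\mathrm{Id})(0,\ell^\circ).
\]
The map $\Pi-\mathrm{Id}$ is nonexpansive, so these points are within $\Delta_r/\sqrt{k_r}$ of each other. Combining this with the previous step,
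\begin{equation}\label{eq:one}
\|p-p^\circ\|_n\le E_r/\sqrt{k_r}=aE_r/\sqrt{\Gamma_r},\qquad\|u_{S^c}-u^\circ\|\le E_r .
\end{equation}

\paragraph{The update.} Restrict all column vectors to $S^c$. Put $v=\ell+u$, $v^\circ=\ell^\circ+u^\circ$ and $\bar v_j=\max\{v_j,v_j^\circ\}$, so that $\|v-v^\circ\|\le2E_r$. Write $m=m(w^r)$ and $m^\circ=m(w^{\circ,r})$. Lemma~\ref{lem:rew} applies to $Y=X^\circ e^{-\bar v}$ with $L=\sqrt{\Gamma_r}$. With \eqref{eq:one} it gives $\|e^{-\bar v}(m-m^\circ)\|\le2aE_r$.

The function $\phi$ is $1$-Lipschitz and takes values in $[0,1]$. For each $x$, the function $v\mapsto\phi(e^{-v}x)$ is $2$-Lipschitz. The increments of $\ell_j$ in the two runs therefore differ by at most
\[
h\Big(|u_j-u_j^\circ|+2|v_j-v_j^\circ|+e^{-\bar v_j}|m_j-m_j^\circ|/a\Big).
\]
Hence $\Delta_{r+1}\le\Delta_r+7hE_r$ and $E_{r+1}\le8hE_r$. By induction $E_r\le3T(8h)^R\sqrt s$, and \eqref{eq:one} completes the proof. \qed

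\subsection{Proof of Lemma~\ref{lem:mass}}

In round $0$ of the reference run, the indicator of $\G$ has value $|\B|/n\le1/100$, by \eqref{eq:c1}. Hence $\|w^{\circ,0}-\one\|_n\le1/10$, which suffices.

For $r\ge1$, put $\xi=2C_1/T^2$. By \eqref{eq:c2}, Lemma~\ref{lem:size} and $N_r>k$,
\[
\op{Ze^{-\ell^\circ-u^\circ}}^2\le C_1(n+N_r\log d)\le\xi n\Gamma_r .
\]
Modify $p^\circ$ by setting it to zero on $\G$ and adding $\xi$ on $\B$. The new squared operator norm is at most $(e^{-2\xi}+\xi)n\Gamma_r\le n\Gamma_r$, so the modified point is feasible. By optimality of $p^\circ$,
\[
\frac1n\sum_{i\in\G}(p_i^\circ)^2\le2T\xi+\xi^2\le1/100 .
\]
The claim follows from $1-e^{-p}\le p$ and Cauchy--Schwarz. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Lemma~\ref{lem:mass} shows that each $w^{\circ,r}$ has average at least $1/2$ on $\G$. Lemma~\ref{lem:size} gives $|J|\le k$. If $j\in A_0$, then $|m_j(w^0)|<2a$. If $j\in A_r$ with $r\ge1$, then before the update of that round $\ell_j=0$, $u_j<2$ and $e^{-u_j}|m_j(w^r)|<2a$. Since $2e^2<15$, this proves (a). Part (b) follows from Lemma~\ref{lem:stab}, because $\Gamma_r\ge1$ and $e^{-p}$ is $1$-Lipschitz on $[0,\infty)$.

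For (c), let $w,w'$ be the round-$r$ weights for $X,X'$. By (a), the two weighted means over \emph{all} rows differ on $A$ by at most $30a\sqrt s$ in norm. It remains to bound
\[
\Omega=\Big\|\frac1n\sum_{i\in\B}(w_i-w_i')x_{i,A}\Big\|.
\]
For $r=0$, Lemma~\ref{lem:stab} gives $\Omega\le4n^{-7}\cdot n\sqrt s\le a$.

For $r\ge1$, let $Y$ consist of the columns $A$ of $X$, with the rows in $\G$ set to zero. The matrix $X'$ gives the same $Y$. In both runs $\ell_j+u_j<2$ on $A$, so Lemma~\ref{lem:rew} applies with $L=e^2\sqrt{\Gamma_r}$. Comparing each run with the reference run by Lemma~\ref{lem:stab},
\[
\Omega\le2e^2\sqrt{\Gamma_r}\cdot6T(8h)^Ra\sqrt{s/\Gamma_r}\le90\,T(8h)^Ra\sqrt s .
\]
In both cases $30a\sqrt s+\Omega\le\eta$. \qed

\section{Proof of the Main Theorem}

By \eqref{eq:eta}, we may assume that $\eta$ is below a small constant, since otherwise the asserted bound exceeds $1$. In particular $a\le1$ and $s\le n$. Call a run a \emph{failure} if $\|\theta_{J^c}\|>\delta(1+\|\theta\|)$. Let $f(t,b)$ be the probability of failure given that the $\nu$ observations consist of $t$ inliers and $b$ outliers. It does not depend on $\epsilon$. We first show that, for every $b\le n/100$,
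\begin{equation}\label{eq:count}
\sum_{0.49n\le t\le n-b}f(t,b)\le C(R+1)^{5/2}\delta^{-3}\eta n .
\end{equation}

\paragraph{Coupling.} Fix the values of the $b$ outliers, and let $\G=\{1,\dots,n-b\}$. Draw independent copies $G_i$, $i\in\G$, of $g$ under $P$. Let $\widetilde G_i$ agree with $G_i$ outside $S$ and have fresh standard Gaussian entries on $S$. By \eqref{eq:ass}, $\widetilde G_i\sim N(0,I)$. Let $X^{(t)}$ be the clipped matrix whose rows are $G_1,\dots,G_t$, then $\widetilde G_{t+1},\dots,\widetilde G_{n-b}$, then the outliers. Algorithm~\ref{alg:screen} is equivariant under row permutations, so $J(X^{(t)})$ has the correct conditional law. All the matrices $X^{(t)}$ extend the same $X^\circ$ and have the same outlier rows.

Let $\zeta_i^{(t)}$ equal $(G_i-\theta)_S$ for $i\le t$ and $(\widetilde G_i)_S$ for $i>t$. Let $\bar w_r$ be the average of $w^{\circ,r}$ on $\G$. With probability at least $1-C/n$, the following hold for all $r$ and $t$.
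\begin{enumerate}
\item[(i)] Every entry of every $G_i-\theta$ and $\widetilde G_i$ is at most $n/100$ in magnitude.
\item[(ii)] Conditions \eqref{eq:c1} and \eqref{eq:c2} hold.
\item[(iii)] The matrix with rows $\zeta_i^{(t)}$ has operator norm at most $C\sqrt n$.
\item[(iv)] $\|\frac1n\sum_{i\in\G}w_i^{\circ,r}\zeta_i^{(t)}\|\le C\sqrt{(s+\log n)/n}$.
\item[(v)] $|\frac1n\sum_{i\le t}w_i^{\circ,r}-\bar w_rt/n|\le C\sqrt{\log n/n}$.
\end{enumerate}
Item (i) and condition \eqref{eq:c1} follow from sub-Gaussian tails and a union bound, using $\log d\le n$ and $a\ge T^2\sqrt{\log d/n}$.

For (iii) and \eqref{eq:c2}, we use the standard fact that a matrix with at most $n$ independent centered sub-Gaussian rows in $\R^l$ has norm at most $C(\sqrt n+\sqrt l+\lambda)$ with probability $1-2e^{-\lambda^2}$ \cite[Chapter 4]{ver}. This gives (iii). A union bound over at most $d^{\lceil k\rceil}\le e^{2n}$ supports gives $\|Zx\|\le C\sqrt n\|x\|$ for all $\lceil k\rceil$-sparse $x$. Splitting a general $x$ into blocks of size $\lceil k\rceil$ in decreasing order of magnitude yields
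\[
\|Zx\|\le C\sqrt n\big(\|x\|+\|x\|_1/\sqrt k\big).
\]
For a unit vector $v$ we have $\|Dv\|_1^2\le\mathrm{tr}(D^2)$, and \eqref{eq:c2} follows.

For (iv), the reference weights depend only on $X^\circ$, which is independent of the $\zeta_i^{(t)}$. Conditionally on $X^\circ$, the average is a centered sub-Gaussian vector of scale $C/\sqrt n$ in at most $s$ dimensions. For (v), the weights $(w_i^{\circ,r})_{i\in\G}$ are exchangeable, so Hoeffding's inequality for sampling without replacement applies. In both cases we finish with a union bound over $r$ and $t$.

From now on assume (i)--(v). The right sides of (iv) and (v) are at most $\eta$. By Theorem~\ref{thm:det}(b) and (iii), the actual weights $w=w^r(X^{(t)})$ satisfy
\begin{equation}\label{eq:resp}
\Big|\frac1n\sum_{i\le t}w_i-\frac{\bar w_rt}n\Big|\le2\eta,\qquad
\Big\|\frac1n\sum_{i\in\G}w_i\zeta_i^{(t)}\Big\|\le C\eta,
\end{equation}
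where $\bar w_r\ge1/2$.

\paragraph{Discarded sets are nearly disjoint.} Write $A_r(t)=S\cap A_r(X^{(t)})$. We first check that clipping causes no difficulty. Suppose that $|\theta_j|>n/2$ and $t\ge0.49n$. The clipped inlier entries of column $j$ have a common sign and magnitude at least $0.49n$. By \eqref{eq:resp}, their normalized weight is at least $1/5$. The outliers and the artificial rows each contribute at most $n/100$ to the weighted mean. That mean therefore exceeds $15a$ in magnitude, and $j$ is never discarded. So by (i), no entry in the rows $\G$ and columns $A_r(t)$ has been clipped.

Now let $A=A_r(t)\cap A_r(t')$. Theorem~\ref{thm:det}(c) and \eqref{eq:resp} give
\[
\frac{|t-t'|}{2n}\|\theta_A\|\le C\eta\,(1+\|\theta_A\|).
\]
With $\eta'=4C\eta$, it follows that
\begin{equation}\label{eq:disj}
\|\theta_{A_r(t)\cap A_r(t')}\|\le\frac{\eta'n}{|t-t'|}\qquad\text{whenever }|t-t'|\ge\eta'n .
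\end{equation}

\paragraph{Counting.} Put $\delta'=\delta/\sqrt{R+1}$, and call $t$ \emph{$r$-bad} if $\|\theta_{A_r(t)}\|>\delta'(1+\|\theta\|)$. The sets $A_r(t)$ partition $S\setminus J(X^{(t)})$, so every failing $t$ is $r$-bad for some $r$.

Fix $r$ and let $W=2\eta'n/\delta'$. Choose $r$-bad values $t_1<\dots<t_q$ greedily from the left, with gaps at least $W$. The intervals $[t_i,t_i+W)$ cover all $r$-bad values. By Bonferroni's inequality and \eqref{eq:disj},
\begin{align*}
\|\theta\|^2&\ge\sum_i\|\theta_{A_r(t_i)}\|^2-\sum_{i<i'}\|\theta_{A_r(t_i)\cap A_r(t_{i'})}\|^2\\
&\ge q\delta'^2(1+\|\theta\|)^2-q\sum_{l\ge1}\frac{\delta'^2}{4l^2}
\ \ge\ \frac12q\delta'^2(1+\|\theta\|)^2 .
\end{align*}
Hence $q\le2/\delta'^2$. At most $2(R+1)(W+1)/\delta'^2$ values of $t$ therefore fail. The event that (i)--(v) do not hold adds at most $C$ to the expected number of failures. Averaging over the outliers proves \eqref{eq:count}.

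\paragraph{Averaging over the contamination level.} For every $\epsilon\le1/200$, there are more than $n/100$ outliers with probability at most $e^{-cn}$. Each value of $\nu$ has probability at most $2/n$. The incomplete beta integral gives
\[
\int_0^{\be}\binom\nu b\epsilon^b(1-\epsilon)^{\nu-b}\,d\epsilon
=\frac{\PP(\mathrm{Bin}(\nu+1,\be)>b)}{\nu+1}\le\frac2n\,\PP(\mathrm{Bin}(n+1,\be)>b).
\]
The probabilities on the right sum over $b\ge0$ to $(n+1)\be$. Therefore
\[
\overline\PP(\text{failure})\le e^{-cn}+\frac{4(n+1)}{n^2}\max_{b\le n/100}\ \sum_{0.49n\le t\le n-b}f(t,b).
\]
The theorem follows from \eqref{eq:count} and \eqref{eq:eta}. \qed

\section{Technical Details of the Examples}

In both corollaries, we run Algorithm~\ref{alg:main} on $\lfloor n/\log^{C'}n\rfloor$ observations, for a large constant $C'$. We use the remaining $n_2\ge n/2$ observations to estimate $\theta_J$, and we estimate $\theta_{J^c}$ by zero. The second sample is independent of $J$, and $|J|\le n/\log^{C'}n$. Theorem~\ref{thm:main} controls $\|\theta_{J^c}\|$. It remains to estimate $\theta_J$ with failure probability $O(1/n)$ at every level $\epsilon\le\be$, for $n$ large in terms of $\be$.

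\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Theorem 1.3 of \cite{dkpp} gives a polynomial-time estimator of the mean of an identity-covariance Gaussian in $\R^l$ under Huber contamination at a sufficiently small level $\be$. It has error $O(\be)$ with probability $1-\alpha$, using $\be^{-2}(l+\log(1/\alpha))\,\mathrm{polylog}(l/\be)$ samples. A contamination at level $\epsilon\le\be$ is also one at level $\be$. Apply this estimator to the coordinates in $J$, with $\alpha=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Here $\|\theta\|=\kappa\le1$, and we take $\delta=\be$ in Theorem~\ref{thm:main}. The dense step is a standard second-moment argument in the style of \cite{dkklms}. Let $g_i\in\R^J$ be the features of the second sample. Find $w\in[0,1]^{n_2}$ such that
\[
\sum_iw_i\ge(1-2\be)n_2,\qquad\frac1{n_2}\sum_iw_ig_ig_i^\top\preceq(1+\be)I,
\]
and set $\widehat\theta=\frac1{n_2}\sum_iw_ig_i$.

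For an inlier, $g_ig_i^\top=x_{i,J}x_{i,J}^\top$. Since $|J|=o(n)$, the following hold with probability $1-O(1/n)$, where all sums are divided by $n_2$.
\begin{itemize}
\item There are at most $2\be n_2$ outliers.
\item The sum of $g_i$ over the inliers is within $3\be$ of $\theta_J$.
\item The sum of $g_ig_i^\top$ over the inliers lies between $(1-3\be)I$ and $(1+\be)I$.
\item The sum of $g_ig_i^\top$ over any $\lceil2\be n_2\rceil$ inliers has norm at most $\gamma=C\be\log(1/\be)$.
\end{itemize}
The last item follows from the Gaussian operator norm bound and a union bound over subsets. By convexity it extends to fractional subsets.

The indicator of the inliers is then feasible. Any feasible $w$ removes inlier weight at most $2\be n_2$, so the retained inliers have second moment at least $(1-3\be-\gamma)I$. The retained outliers thus have second moment at most $(4\be+\gamma)I$. By Cauchy--Schwarz, the removed inliers and the retained outliers each change the sum by at most $\sqrt{2\be(4\be+\gamma)}$. Hence $\|\widehat\theta-\theta_J\|\le C\be\sqrt{\log(1/\be)}$.

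Finally, let $\widehat\beta=\widehat\theta/\|\widehat\theta\|$, or any unit vector if $\widehat\theta=0$. Then $\|\widehat\beta-\beta\|\le2\|\widehat\theta-\theta\|/\kappa$.
\end{proof}

\section{Technical Details of the Lower Bound}

We prove Theorem~\ref{thm:sq} by following the argument of \cite{dks} while allowing imperfect cancellation. Constants in this section depend on $\be$.

Let $\epsilon_*=\be/2$. Let $v$ have entries $1/\sqrt s$ on a uniformly random $s$-subset of $[d]$ and zeros elsewhere. Take
\[
P=N(v,I),\qquad Q=N\big((1-1/\epsilon_*)v,\ I\big).
\]
Then $P_\epsilon$ is a mixture of $N(\omega v,I)$ over a scalar $\omega$ with $|\omega|\le1/\epsilon_*$ and mean $\Delta=1-\epsilon/\epsilon_*$. Let $L_v$ be its density with respect to $P_0=N(0,I)$. If the supports of $v$ and $v'$ share $K$ coordinates, and $\omega'$ is an independent copy of $\omega$, then
\begin{equation}\label{eq:corr}
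\E_{P_0}[L_vL_{v'}]-1=\E e^{\omega\omega'K/s}-1\le\Delta^2K/s+CK^2/s^2 .
\end{equation}
For independent $v,v'$ we have $\PP(K\ge j)\le\binom sj(s/d)^j\le s^{-j}$. Condition both vectors to lie in a set $V$ of probability at least $1/(100q)$. The tail bound becomes $10^4q^2s^{-j}$, so the conditional mean of \eqref{eq:corr} is at most
\[
C\Big(\frac{\Delta^2\log q}s+\frac{\log^2q}{s^2}\Big).
\]
This is less than $1/(4n)$ when $c$ is small and $|\Delta|\le c'\sqrt{s/(n\log q)}$ for a small constant $c'$. The last condition defines an interval $\mathcal I\subseteq[0,\be]$ of levels. Fix $\epsilon\in\mathcal I$.

Consider a query with expectation $\pi_0$ under $P_0$ and $\pi_v$ under $P_\epsilon$. Let $V$ be the set of $v$ for which $\pi_v-\pi_0>\frac12\sqrt{\pi_0(1-\pi_0)/n}$. If $V$ had probability at least $1/(100q)$, Cauchy--Schwarz would give
\[
\E[\pi_v-\pi_0\mid V]\le\sqrt{\pi_0(1-\pi_0)}\ \big\|\E[L_v-1\mid V]\big\|_{L^2(P_0)}\le\tfrac12\sqrt{\pi_0(1-\pi_0)/n},
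\]
a contradiction. The same holds for deviations in the other direction. Outside these two sets, $\lambda=|\pi_v-\pi_0|$ satisfies $4n\lambda^2\le\pi_v(1-\pi_v)+\lambda$. This makes $\pi_0$ a valid answer of $\mathrm{VSTAT}(n)$.

Let the oracle answer $\pi_0$ whenever that is valid, and $\pi_v$ otherwise. Fix the random seed of the algorithm, and take a union bound over the queries it makes when answered according to $P_0$. With probability at least $0.98$ over $v$, it receives exactly those answers and so returns a fixed vector.

Two choices of $v$ within $1/4$ of a fixed vector have $K\ge7s/8$. Such choices therefore have total probability at most $s^{-7s/16}<0.01$. At every $\epsilon\in\mathcal I$, the algorithm thus fails with probability at least $0.9$ over $v$ and its seed. By Fubini's theorem, some $v$ has failure probability at least $0.9$ on average over $\mathcal I$. For this $v$, the failure probability is at least $1/2$ on at least four fifths of $\mathcal I$. \qed

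\end{document}
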